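# Anomaly Detection in Cyclostationary Data Without Independence: Minimax Delays and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deviations from periodic behavior can be detected with delay of order $\log\beta$, where $\beta$ is the mean time to false alarm, if the samples are independent. The cost of dropping independence is determined. For wide-sense cyclostationary data with known mean and covariance, the minimax delay is shown to be asymptotic to $(\pi/2)\sqrt{2\beta/J}$ under Pollak's criterion and to $\mathscr C^{-1}\sqrt{2\beta/J}$ under Lorden's. Here $J$ is an explicit signal-to-noise ratio and $\mathscr C=0.5409\ldots$ is the Hörmander–Bernhardsson constant. Both values are attained by thresholding a tapered moving average, while CUSUM rules lose a factor of order at least $\log\beta$. For $2r$-wise independent data with known periodic marginals, such as Poisson counts, the minimax delay is shown to be of order $r\beta^{1/(r+1)}$, uniformly in $r\le\log\beta$.

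**Index Terms:** Cyclostationary processes, change detection, limited independence, minimax robustness, count data

## 1. Introduction

Traffic counts, social media activity and many other monitored signals follow a daily or weekly pattern, and an anomaly is a departure from that pattern. Banerjee, Whipps, Gurram and Tarokh [1] modeled such signals as independent and periodically identically distributed (i.p.i.d.) processes, and gave algorithms with delay $O(\log\beta)$. They remark that an i.p.i.d. process is wide-sense cyclostationary [2], and that their algorithms rely on its additional structure.

In this paper, we ask what that additional structure is worth. How quickly can a change be detected if the data are only known to be wide-sense cyclostationary? How much independence restores a logarithmic delay? Our contributions and their relation to earlier work are as follows.

1. We find the minimax delay in the wide-sense model, with its exact constant, for an arbitrary set of post-change mean profiles bounded away from the baseline. The criteria of Pollak [3] and Lorden [4] have different constants and lead to different algorithms. See Theorems 4.1 and 4.2.

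2. We evaluate the answer for the single-batch and all-batch changes of [1]. We also show that the algorithms of [1] are not of optimal order in this model, however their thresholds are set. See Corollary 4.6 and Theorem 4.7.

3. We find the order of the minimax delay under limited independence. Logarithmic delay is possible if and only if the order of independence is at least a constant multiple of $\log\beta$. See Theorem 4.8.

4. For i.p.i.d. data, both criteria have the first-order value $(\log\beta)/I$, where $I$ is the average Kullback–Leibler divergence [5]. Robust versions allow uncertain marginals but keep independence [6], [7]. The optimality theory for dependent data assumes known conditional densities [8], [9]. We know of no earlier determination of the minimax delay when the temporal dependence is constrained only by covariances or by low-order marginals. The closest ideas are non-sequential: Chebyshev inequalities for maxima [10], [11], the Menshov phenomenon for orthogonal series [12], and extremal problems for $k$-wise independent bits [13], [14].

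## 2. Motivation from Count Data

The counts in [1] are extracted every three seconds, and their averages over four batches are learned from one normal day. Further data could be used to learn correlations or marginal distributions. None of these quantities certifies independence.

The following informal calculation shows why this matters. Suppose that normal data occasionally contain a burst that looks like the anomaly for $n$ samples. One burst placed at random among $M$ samples contributes about $n^2/M$ to the spectral density. A given spectrum therefore permits one burst in every $n^2$ samples or so. An algorithm with delay $n$ must respond to these bursts, which suggests $\beta\lesssim n^2$. The exact constant depends on the best way to begin and end a burst, and this is where the two criteria differ.

## 3. Mathematical Model and Problem Formulation

The period $T$ and the periodic baseline mean $\{\theta_k\}$ are fixed and known. The $t$-th *period vector* of a sequence consists of its entries $(t-1)T+1,\dots,tT$. A vector in $\mathbb R^T$ is identified with its periodic extension. We write $\hat a(\omega)=\sum_t a_te^{-it\omega}$, and $\int$ without limits means $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$. The Fejér kernel is $K_m(\omega)=m^{-1}|\sum_{t=1}^m e^{it\omega}|^2$. Constants $c,C>0$ may depend on the model, but not on $\beta$, $r$ or the unknown laws.

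**Definition 1.** Let $F$ be a continuous function on the circle whose values are positive definite $T\times T$ matrices, with $F(-\omega)=\overline{F(\omega)}$. The class $\mathcal W(F)$ consists of all laws of real sequences $\{\xi_k\}_{k\ge1}$ whose period vectors $\boldsymbol\xi_t$ satisfy
$$\mathbb E\boldsymbol\xi_t=0,\qquad \mathbb E\,\boldsymbol\xi_t\boldsymbol\xi_s^{\top}=\int e^{i(t-s)\omega}F(\omega).$$

Let $\Delta\subset\mathbb R^T$ be a nonempty set of possible changes, with $\inf_\Delta|\delta|>0$. Each $\delta\in\Delta$ has a post-change spectral density $F_\delta$ as in Definition 1, with $F_\delta\preceq C|\delta|^2\,\mathrm{Id}$. If $\gamma$ is the change point, we observe
$$Y_k=\begin{cases}\theta_k+\xi_k,&k<\gamma,\\ \theta_k+\delta_k+\xi'_k,&k\ge\gamma.\end{cases}\tag{1}$$
The sequences $\xi$ and $\xi'$ are independent of each other. Their laws are unknown members of $\mathcal W(F)$ and $\mathcal W(F_\delta)$. The Poisson i.p.i.d. process is one such pair of laws, with $F=\operatorname{diag}(\theta)$ and $F_\delta=\operatorname{diag}(\theta+\delta)$.

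As in [1], an algorithm is a stopping time $\tau$ for $\{Y_k\}$, so it uses no external randomization. Its delays in the sense of Pollak and Lorden are
$$D_{\mathsf P}(\tau)=\sup\mathbb E_\gamma[\tau-\gamma\mid\tau\ge\gamma],\qquad D_{\mathsf L}(\tau)=\sup\operatorname{ess\,sup}\mathbb E_\gamma[(\tau-\gamma)^+\mid Y_1,\dots,Y_{\gamma-1}].$$
The suprema are over $\gamma$, $\delta$ and the two laws, omitting cases with $\mathbb P(\tau\ge\gamma)=0$. Thus $D_{\mathsf P}\le D_{\mathsf L}$. Unlike the efficiency notion of [1], which examines only $\gamma=1$, these criteria cover every change point. The false alarm constraint is
$$\mathbb E_\infty[\tau]\ge\beta\quad\text{for every admissible pre-change law}.\tag{2}$$
For $\mathsf S\in\{\mathsf P,\mathsf L\}$, let $D^*_{\mathsf S}(\beta)$ be the infimum of $D_{\mathsf S}(\tau)$ subject to (2).

With $\Sigma=F(0)$, the role of the Kullback–Leibler number will be played by
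$$J=\frac1T\ \sup_{Q\succeq0,\ \operatorname{tr}(Q\Sigma)=1}\ \inf_{\delta\in\Delta}\delta^\top Q\delta\ \in(0,\infty).\tag{3}$$
If $\Delta=\{\delta\}$, then $J=\delta^\top\Sigma^{-1}\delta/T$.

Our second model fixes the marginals and weakens only the independence.

**Definition 2.** A process is *$k$-wise i.p.i.d.* with law $(f_1,\dots,f_T)$ if its marginals repeat $f_1,\dots,f_T$ periodically and every $k$ of its variables are independent.

## 4. Algorithms for Anomaly Detection

### 4.1. Algorithm for the Wide-Sense Model

Put $c_{\mathsf P}=2/\pi$ and $c_{\mathsf L}=\mathscr C$. Here $\mathscr C=0.54092882\ldots$ is the best constant in $|\varphi(0)|\le\mathscr C\int_{\mathbb R}|\varphi|$ for entire functions of exponential type at most $\pi$ [15], [16]. We use two known facts.

**Fact 1** (Carathéodory–Fejér [17]). Any numbers $b_0,\dots,b_{n-1}$ are the first Taylor coefficients of an analytic function on the unit disc whose supremum norm equals the norm of the lower triangular Toeplitz matrix $(b_{i-j})$. If all $b_j=1$, this matrix has norm $1/(2\sin\frac{\pi}{4n+2})=(c_{\mathsf P}+o(1))n$.

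**Fact 2** ([18], [19]). Let $a_n$ be the maximum of $|\sum_jw_j|$ over sequences supported on $[0,n)$ with $\int|\hat w|\le1$. Then $a_n=(c_{\mathsf L}+o(1))n$.

Taking real parts of the coefficients does not increase the norms in either fact, so the extremal sequences may be taken real. Let $\mathrm{box}_m$ equal $1/m$ on $[0,m)$ and zero elsewhere. We define one filter for each criterion.

* For $\mathsf P$, let $v_j=\cos(\pi j/2n)$ for $0\le j<n$, and put $w=(v*v)/\sum_jv_j^2$.
* For $\mathsf L$, let $m=\lceil\sqrt n\rceil$. Take a maximizer for $a_{n-m+1}$ with positive sum, and let $w$ be its convolution with $\mathrm{box}_m$.

The supports lie in $[0,2n)$ and $[0,n)$, respectively. For each fixed $\omega_0>0$,
$$\int|\hat w|\le1,\qquad \int|\hat w|\,1_{\{|\omega|\ge\omega_0\}}\to0,\qquad \inf_{t\ge n}\sum_{j<t}w_j\ge(c_{\mathsf S}-o(1))n.\tag{4}$$
For $\mathsf L$, this follows from Fact 2 and $|\widehat{\mathrm{box}}_m(\omega)|\le\min\{1,\pi/(m|\omega|)\}$. For $\mathsf P$, the first two claims follow from Parseval's identity, $|\hat v(\omega)|\le\pi/|\omega|$ and $\sum v_j^2\sim n/2$. The third follows from $w\ge0$ and
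$$\iint_{x,y\ge0,\ x+y\le1}\cos\frac{\pi x}2\cos\frac{\pi y}2\,dx\,dy=\frac1\pi.$$
Note that (4) implies $|w_j|\le1$.

Fix $\eta\in(0,1/2)$, and write $|x|_Q^2=x^*Qx$. Choose $Q\succ0$ with $\operatorname{tr}(Q\Sigma)=1$ and $|\delta|_Q^2\ge(1-\eta)TJ$ on $\Delta$. This is possible by mixing a near-maximizer of (3) with $\mathrm{Id}/\operatorname{tr}\Sigma$. Set
$$M=\lceil2\beta/T\rceil,\qquad H=(1+\eta)M,\qquad n=\left\lceil\frac{1+\eta}{c_{\mathsf S}}\sqrt{\frac{H}{(1-\eta)TJ}}\right\rceil.$$
Let $X_t$ be the period vectors of $\{Y_k-\theta_k\}$, with $X_t=0$ for $t\le0$. The statistic and stopping time are
$$Z_t=\sum_jw_jX_{t-j},\qquad \tau_w=T\min\{t\ge1:\ |Z_t|_Q^2\ge H\ \text{ or }\ t=M\}.\tag{5}$$

**Theorem 4.1.** *For all large $\beta$, the stopping time $\tau_w$ satisfies (2), and*
$$D_{\mathsf S}(\tau_w)\le(1+O(\eta))\,c_{\mathsf S}^{-1}\sqrt{2\beta/J}.$$

*Proof.* Constants in this proof may depend on $\eta$.

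For false alarms, let $\hat X_m(\omega)=\sum_{t\le m}X_te^{-it\omega}$. If $t\le m$, then $Z_t=\int e^{it\omega}\hat w\hat X_m$. By (4) and the Cauchy–Schwarz inequality,
$$|Z_t|_Q^2\le\int|\hat w|\,|\hat X_m|_Q^2.$$
Thus a single quadratic form dominates the maximum over $t\le m$, as in the inequalities of [10], [11]. Taking expectations,
$$\mathbb E_\infty\max_{t\le m}|Z_t|_Q^2\le m\int|\hat w|\,\big(K_m*\operatorname{tr}(QF)\big)\le m+o(M),$$
uniformly in $m\le M$. For $m\ge\sqrt M$, the last step uses Fejér's theorem, (4) and $\operatorname{tr}(QF(0))=1$. For smaller $m$, the middle expression is $O(\sqrt M)$.

Hence $\mathbb P_\infty(\tau_w\le mT)\le m/H+o(1)$ uniformly in $m<M$. For large $\beta$, this gives
$$\mathbb E_\infty\tau_w\ge TM\Big(1-\frac1{2(1+\eta)}-o(1)\Big)\ge\beta,\qquad \mathbb P_\infty(\tau_w=MT)\ge\frac\eta2.\tag{6}$$

For the delay, let $\gamma\le MT$ and $t_0=\lceil\gamma/T\rceil$. Let $\bar Z$ be the average of $Z_t$ over $t_0+n\le t<t_0+n+u$. The partly changed period $t_0$ contributes $O(|\delta|)$ to its mean. So (4) gives
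$$|\mathbb E_\gamma\bar Z|_Q\ge(c_{\mathsf S}-o(1))\,n|\delta|_Q,$$
uniformly in $\delta$ and $u$. If $\tau_w\ge T(t_0+n+u)$, then by convexity
$$|\bar Z|_Q<\sqrt H\le c_{\mathsf S}\,n|\delta|_Q/(1+\eta).$$
On this event, $|\bar Z-\mathbb E_\gamma\bar Z|\ge cn|\delta|$.

The noise in (1) has covariance at most $C|\delta|^2\,\mathrm{Id}$, and $\|w*\mathrm{box}_u\|_2^2\le4n^2/u$. Chebyshev's inequality therefore gives
$$\mathbb P_\gamma\big(\tau_w\ge T(t_0+n+u)\big)\le C/u.\tag{7}$$
For $\mathsf P$, conditioning on $\tau_w\ge\gamma$ multiplies this bound by at most $2/\eta$, by (6). For $\mathsf L$, the average $\bar Z$ uses only periods after $t_0$, so (7) also holds conditionally on $Y_1,\dots,Y_{\gamma-1}$. Summing over $u\le M$ gives $D_{\mathsf S}(\tau_w)\le Tn+O(\log\beta)$, as required. ∎

### 4.2. Optimality of the Algorithm

**Theorem 4.2.** *As $\beta\to\infty$,*
$$D^*_{\mathsf P}(\beta)=\frac\pi2\sqrt{\frac{2\beta}J}\,(1+o(1)),\qquad D^*_{\mathsf L}(\beta)=\frac1{\mathscr C}\sqrt{\frac{2\beta}J}\,(1+o(1)).$$

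The proof uses three lemmas. We subtract $\theta_k$ from the data throughout. Let $R_N$ be the covariance matrix of $\xi_1,\dots,\xi_N$. There is a $\lambda>0$ with $\lambda\,\mathrm{Id}\preceq R_N\preceq C\,\mathrm{Id}$ for all $N$.

Let $\Psi$ be the lower triangular Cholesky factor of the infinite covariance matrix. Then $\mathcal W(F)$ consists of the laws of $\Psi\varepsilon$, where the innovations $\varepsilon_k$ are centered and orthonormal. In particular, any centered vector with covariance $R_N$ extends to a law in $\mathcal W(F)$ by appending independent Gaussian innovations.

**Lemma 4.3.** *Let $V$ be a random vector in $\mathbb R^N$ with mean $\mu$, and let $0<p<1$. If*
$$p\,\mathbb EVV^\top+\frac{p^2}{1-p}\mu\mu^\top\preceq R_N,\tag{8}$$
*then some process with law in $\mathcal W(F)$ begins with $V$ on an event of probability $p$ independent of $V$. Condition (8) holds if $\mathbb EVV^\top\preceq R_N$ and $|\mu|^2\le\lambda(1-p)^2$.*

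*Proof.* On the complementary event, use a Gaussian vector with mean $-p\mu/(1-p)$. Take its covariance to be the difference of the two sides of (8), divided by $1-p$. The mixture is centered with covariance $R_N$. The last claim follows from $(1-p)R_N\succeq\lambda(1-p)\mathrm{Id}$. ∎

Thus any given initial path can have positive probability, and the zero initial path can have any probability below one. The same holds for $\mathcal W(F_\delta)$.

For a history $x\in\mathbb R^{\gamma-1}$, let $d(x,\delta)$ be the value of $(\tau-\gamma)^+$ when $x$ is followed by the noiseless sequence $\delta_\gamma,\delta_{\gamma+1},\dots$. Let $\xi'$ vanish on an arbitrarily long initial segment, with probability arbitrarily close to one. For every $\delta\in\Delta$ and every pre-change law, we obtain
$$\mathbb E[d((\xi_1,\dots,\xi_{\gamma-1}),\delta)\mid\tau\ge\gamma]\le D_{\mathsf P}(\tau).\tag{9}$$
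If we also give the zero history probability close to one, or make $x$ an atom, we obtain
$$d(0,\delta)\le D_{\mathsf P}(\tau),\qquad d(x,\delta)\le D_{\mathsf L}(\tau)\ \text{ for every }x.\tag{10}$$

The next lemma prevents a rare event from dominating the mean time to false alarm.

**Lemma 4.4.** *Fix $\delta\in\mathbb R^T$. Suppose that the left side of (9) is at most $D$ for all $\gamma$ and all laws in $\mathcal W(F)$, where $D\ge1$. Then any law in $\mathcal W(F)$ can be modified after any time $N\ge0$, staying in $\mathcal W(F)$, so that*
$$\mathbb E_\infty(\tau-N)^+\le CD^2\,\mathbb P_\infty(\tau>N).$$

*Proof.* Put $\ell=\lfloor2D\rfloor+1$. We append blocks of length $\ell$. Suppose that the first $k$ samples have been defined with the correct first two moments.

The next block is $z+\Psi_0\varepsilon$, where $z$ is its linear predictor from the past and $\Psi_0$ is a diagonal block of $\Psi$. We have $\mathbb E|z|^2\le C\ell$. Also $\Psi_0\Psi_0^\top\succeq\lambda\,\mathrm{Id}$, since it is a Schur complement in $R_{k+\ell}$. Hence
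$$u=\Psi_0^{-1}\big((\delta_{k+1},\dots,\delta_{k+\ell})^\top-z\big)$$
satisfies $\mathbb E|u|^2\le C_0\ell$ for a constant $C_0\ge2$.

Let $q=1/(C_0\ell)$. Using an independent random choice, take $\varepsilon=u$ and $\varepsilon=-u$ with probability $q/2$ each. Otherwise take an independent centered Gaussian vector with covariance $(\mathrm{Id}-q\mathbb Euu^\top)/(1-q)$. Then $\varepsilon$ has conditional mean zero and covariance $\mathrm{Id}$, so the moments remain correct.

If $\varepsilon=u$, the block is the noiseless continuation. By Markov's inequality, $d<\ell$ with probability at least $1/2$ given $\tau>k$. Therefore
$$\mathbb P(\tau>k+\ell)\le(1-q/4)\,\mathbb P(\tau>k).$$
Summing over the blocks proves the claim, since $4\ell/q=4C_0\ell^2$. ∎

We now construct the burst. By (10), it may have an arbitrary precursor under Lorden's criterion, while under Pollak's we start it from zero.

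**Lemma 4.5.** *For each $n$, there is a real $b\in\ell^2(\mathbb Z)$ with the following properties as $n\to\infty$.*

1. *$b_j=1$ for $0\le j<n$. If $\mathsf S=\mathsf P$, then also $b_j=0$ for $j<0$.*
2. *$\|\hat b\|_\infty\le(c_{\mathsf S}+o(1))n$.*
3. *$\hat b=o(n)$ uniformly on $|\omega|\le n^{-7/4}$, and on $\omega_0\le|\omega|\le\pi$ for each fixed $\omega_0>0$.*

*Proof.* Let $m=\lceil\sqrt n\rceil$. For $\mathsf P$, Fact 1 gives a sequence $b^0$ with properties 1 and 2. For $\mathsf L$, consider the functional $\hat w\mapsto\sum_j w_j$ on sequences supported on $[-m,n)$. Its norm with respect to $\int|\hat w|$ is $a_{n+m}$. A Hahn–Banach extension to $L^1$ gives a sequence $b^0$ that equals one on $[-m,n)$ and has $\|\hat b^0\|_\infty\le a_{n+m}$.

Put $b^1=\mathrm{box}_m*b^0$. This preserves property 2 and gives the second part of property 3. Moreover, $\sum_{0\le j<n}|b^1_j-1|\le m$.

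Next let $\rho=1-n^{-3/2}$ and $b^2=h*b^1$, where $h$ is the causal filter
$$\hat h(\omega)=\frac{\rho(1-e^{-i\omega})}{1-\rho e^{-i\omega}}=1-\frac{1-\rho}{1-\rho e^{-i\omega}}.$$
Since $|\hat h(\omega)|\le\min\{1,n^{3/2}|\omega|\}$, the sequence $b^2$ has properties 2 and 3. Also
$$|b^2_j-b^1_j|\le\|\hat b^1\|_\infty\int|1-\hat h|=O(n^{-1/2}\log n).$$
Finally, reset the entries of $b^2$ on $[0,n)$ to one. This changes its transform by $O(\sqrt n\log n)$ uniformly. Both filters are causal, so property 1 holds. ∎

*Proof of Theorem 4.2.* Letting $\eta\downarrow0$ in Theorem 4.1 gives the upper bounds.

For the lower bounds, let $\tau$ satisfy (2) with $D=D_{\mathsf S}(\tau)<\infty$. By (9) and Lemma 4.4 with $N=0$, we have $\beta\le C\max(1,D)^2$. Thus $n=\lceil(D+1)/T\rceil$ tends to infinity with $\beta$.

Apply the minimax theorem to $\operatorname{tr}(QG)$, with $Q$ in the compact set of (3) and $G$ in the convex hull of $\{\delta\delta^\top:\delta\in\Delta\}$. It gives
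$$TJ=\inf_G\lambda_{\max}(\Sigma^{-1/2}G\Sigma^{-1/2}).$$
So for fixed $\eta\in(0,1/2)$, there is a random $\delta^*\in\Delta$ with finitely many values such that $G=\mathbb E\delta^*\delta^{*\top}\preceq(1+\eta)TJ\,\Sigma$.

Take $b$ from Lemma 4.5, and now set $M=\lceil(1+\eta)^3c_{\mathsf S}^2n^2TJ\rceil$. For large $n$,
$$M^{-1}|\hat b(\omega)|^2G\preceq F(\omega)\quad\text{a.e.}\tag{11}$$
On a neighborhood of zero where $F\succeq\Sigma/(1+\eta)$, this follows from property 2. Elsewhere it follows from property 3.

Let $U$ be uniform on $\{1,\dots,M\}$ and independent of $\delta^*$. Put $N=T(M+n)$, and let $V\in\mathbb R^N$ have period vectors $V_t=b_{t-U}\delta^*$. For any $y_1,\dots,y_{M+n}\in\mathbb R^T$, Parseval's identity and (11) give
$$\mathbb E\Big(\sum_ty_t^\top V_t\Big)^2\le\frac1M\sum_{u\in\mathbb Z}\mathbb E\Big(\sum_tb_{t-u}\,y_t^\top\delta^*\Big)^2=\frac1M\int|\hat b|^2\,\hat y^*G\hat y\le\int\hat y^*F\hat y.$$
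Hence $\mathbb EVV^\top\preceq R_N$. Similarly,
$$|\mathbb EV|^2\le\frac{|\mathbb E\delta^*|^2}M\int|\hat b|^2K_M\to0.$$
The limit holds because $\hat b=o(n)$ on $|\omega|\le n^{-7/4}$, while $K_M$ has mass $O(n^{-1/4})$ outside this interval. By Lemma 4.3, some process with law in $\mathcal W(F)$ begins with $V$ with probability $1-\eta$.

Starting at $\gamma=(U-1)T+1$, the path $V$ equals the noiseless change $\delta^*$ for $nT\ge D+1$ samples. In case $\mathsf P$, its earlier samples are zero. By (10), $\tau\le T(U+n)$ on this path in both cases. Modifying the law after time $N$ by Lemma 4.4, we get
$$\beta\le\mathbb E_\infty\tau\le T\Big(\frac{M+1}2+n\Big)+\eta N+C\eta D^2=(1+O(\eta)+o(1))\,\frac{c_{\mathsf S}^2JD^2}2.$$
Here $C$ does not depend on $\eta$. Let $\beta\to\infty$ and then $\eta\downarrow0$. ∎

### 4.3. Change in a Single Batch and in All the Batches

As in [1], divide the period into batches $B_1,\dots,B_E$. Let the samples be uncorrelated, with pre-change variance $\sigma_e^2$ in batch $e$. In an affected batch, the mean shifts by a constant of absolute value at least $\epsilon$. The set of shifts need not be finite, and we assume that it contains the extreme values $\pm\epsilon$ of the permitted signs. Put $J_e=|B_e|\epsilon^2/(T\sigma_e^2)$.

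**Corollary 4.6.** *Theorem 4.2 holds with the following values of $J$.*

| Change | $J$ |
|---|---|
| One unknown batch | $(\sum_e1/J_e)^{-1}$ |
| All batches, unknown signs | $\max_eJ_e$ |
| All batches, known signs | $\sum_eJ_e$ |

*Proof.* Whiten the data and project onto the normalized batch indicators. Then (3) becomes $J=\sup_Q\inf_z z^\top Qz$ over $E\times E$ matrices $Q\succeq0$ of trace one. Here $|z_e|\ge\sqrt{J_e}$ in affected batches and $z_e=0$ in the others.

In the first case, the infimum is $\min_eQ_{ee}J_e$, which is largest when its terms are equal. In the second, averaging over signs bounds it by $\sum_eQ_{ee}J_e\le\max_eJ_e$, and the projection onto the best batch attains this bound. In the third, the vector with $|z_e|=\sqrt{J_e}$ bounds it by $\sum_eJ_e$, and the projection onto that vector attains the bound. ∎

With equal batches, not knowing the affected batch multiplies the delay by $\sqrt E$. Under independence, uncertainty among finitely many alternatives has no first-order cost [5].

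Now consider the stopping times $\tau_o$ and $\tau_a$ of [1], for Poisson or Gaussian mean changes with finite parameter sets. Each stops when one of finitely many CUSUM statistics
$$W_n=\max_{k\le n}\sum_{i=k}^n\big[\alpha_i(Y_i-\theta_i)-\iota_i\big],\qquad \alpha,\iota\in\mathbb R^T,\ \alpha\ne0,\tag{12}$$
exceeds a threshold $A$.

**Theorem 4.7.** *For any fixed finite family of statistics (12), a rule of this form that satisfies (2) has $A\ge c\sqrt\beta\log\beta$ and $D_{\mathsf P}\ge c\sqrt\beta\log\beta$ for large $\beta$.*

*Proof.* We use the Hilbert kernel, as in the classical examples for orthogonal series [12]. Fix one of the statistics, and let $A$ be large. Put $b_0=0$ and $b_j=1/j$ for $j\ne0$, so that $|\hat b|\le\pi$. Set
$$n=\lceil A\rceil,\qquad s=C_1A/\log A,\qquad M=\lceil\pi^2s^2|\alpha|^2/\lambda\rceil,\qquad N=T(M+2n).$$
Let $V_t=\pm s\,b_{t-U}\alpha$, with a fair sign and an independent $U$ uniform on $\{n+1,\dots,n+M\}$. Then $\mathbb EV=0$, and the preceding Parseval calculation gives $\mathbb EVV^\top\preceq\lambda\,\mathrm{Id}\preceq R_N$.

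Consider the $n$ periods after $U$ if the sign is positive, and the $n$ periods before $U$ otherwise. The increments in (12) over these periods sum to at least $s|\alpha|^2\log n-Cn$. This exceeds $A$ if $C_1$ is large, so $\tau\le N$ on the path $V$.

The hypothesis of Lemma 4.4 holds with $D=CA$ and $\delta$ a large fixed multiple of $\alpha$. For every $p<1$, Lemmas 4.3 and 4.4 therefore give a law with $\mathbb E_\infty\tau\le N+C(1-p)A^2$. Hence (2) forces $\beta\le CA^2/\log^2A$. Since $\tau$ is monotone in $A$, bounded thresholds are also excluded, and the bound on $A$ follows.

Finally, fix $\delta\in\Delta$ and take $\gamma=1$. The increments along the noiseless path are bounded, so (10) gives $D_{\mathsf P}\ge cA-1$. ∎

### 4.4. Algorithm for Data with Limited Independence

The laws constructed above have the right two moments but are not count processes. We now show that the order $\sqrt\beta$ persists for pairwise independent data with exactly the prescribed marginals, and we determine the effect of further independence.

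Let the pre- and post-change processes be arbitrary $2r$-wise i.p.i.d. processes, independent of each other, with known laws $(f_i)$ and $(g_i)$. Assume that $g_i\ne f_i$ for some $i$, and that for every $i$,
$$g_i\ll f_i,\qquad \mathbb E_{g_i}[L_i^2]<\infty,\quad\text{where }L_i=dg_i/df_i.$$
This covers all changes between positive Poisson rates and all Gaussian mean shifts. Write $D^*_{\mathsf S,r}(\beta)$ for the minimax delays in this model.

Choose a slot $i$ and a set $\mathcal A$ with $g_i(\mathcal A)-f_i(\mathcal A)=2\mu>0$. Divide time into blocks of $n=\lceil C_2r\beta^{1/(r+1)}\rceil$ periods, where $C_2$ is a large constant. In each block, count the samples from slot $i$ that lie in $\mathcal A$. Stop at the end of the first block whose count is at least $n(f_i(\mathcal A)+\mu)$, or after $M=\lceil2\beta/n\rceil$ blocks.

**Theorem 4.8.** *For all large $\beta$ and all integers $1\le r\le\log\beta$,*
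$$c\,r\beta^{1/(r+1)}\le D^*_{\mathsf P,r}(\beta)\le D^*_{\mathsf L,r}(\beta)\le C\,r\beta^{1/(r+1)}.$$
*For $r>\log\beta$, both delays are of order $\log\beta$. In particular, they are $O(\log\beta)$ if and only if $r/\log\beta$ is bounded away from zero.*

The lower bound rests on hiding a typical post-change block in the normal data. For bits, this is closely related to the problem studied in [13], [14], which also use duality. The following lemma allows general marginals and unbounded likelihood ratios. Write $f$ and $g$ for the product laws on $n$ samples.

**Lemma 4.9.** *For $1\le k\le n$, there are an event $\mathcal G$ with $g(\mathcal G)\ge3/4$ and a $k$-wise independent law $P$ with marginals $f_i$ such that*
$$P\ge\kappa^{-1}g(\,\cdot\,\cap\mathcal G),\qquad\kappa=(Cn/k)^{k/2}.$$

*Proof.* Let $q$ be a sum of bounded functions of at most $k$ coordinates each. Let $q=\sum_{|S|\le k}q_S$ be its Hoeffding decomposition under $f$. Thus $q_S$ depends only on the coordinates in $S$ and has mean zero in each of them. Put $q_j=\sum_{|S|=j}q_S$.

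*Step 1.* We prove the square function estimate
$$\mathbb E_f\Big(\sum_{|S|=j}q_S^2\Big)^{1/2}\le C^k\,\mathbb E_f|q|.\tag{13}$$
Estimates of this kind go back to Bourgain [20].

Resample each coordinate with probability $1-\rho$ and average. This operation is an $L^1(f)$ contraction, and it maps $q$ to $\sum_l\rho^lq_l$. A polynomial of degree at most $k$ bounded by one on $[0,1]$ has coefficients at most $3\cdot6^k$ in absolute value, by its Chebyshev expansion. Applying this to $\rho\mapsto\mathbb E_f[\operatorname{sign}(q_j)\sum_l\rho^lq_l]$ gives $\mathbb E_f|q_j|\le3\cdot6^k\,\mathbb E_f|q|$.

Let $Y,Y'$ be independent with law $f$. For uniform $s\in\{\pm1\}^n$, let $Y^s_i=Y_i$ if $s_i=1$ and $Y^s_i=Y_i'$ otherwise. The function $s\mapsto q_j(Y^s)$ is multilinear of degree at most $j$, with coefficients $c_S(Y,Y')$. For such functions, Bonami's inequality states that $\|\cdot\|_4\le3^{j/2}\|\cdot\|_2$ [21]. Hölder's inequality then gives $\|\cdot\|_2\le3^j\|\cdot\|_1$. Hence
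$$\mathbb E\Big(\sum_{|S|=j}c_S^2\Big)^{1/2}\le3^j\,\mathbb E_f|q_j|.$$
Since $\mathbb E[q_S(Y^s)\mid Y,s]=q_S(Y)\prod_{i\in S}\frac{1+s_i}2$, we have $\mathbb E[c_S\mid Y]=2^{-j}q_S(Y)$ for $|S|=j$. Jensen's inequality now gives (13).

*Step 2.* Put $\Pi_S=\prod_{i\in S}(1+L_i(Y_i))^2$. We claim that
$$\mathbb E_g\Big(\sum_{|S|=j}q_S^2/\Pi_S\Big)^{1/2}\le\mathbb E_f\Big(\sum_{|S|=j}q_S^2\Big)^{1/2}.\tag{14}$$
We change the measure and remove the weight in one coordinate at a time. With the other coordinates fixed, the sum has the form $a+u(Y_i)/(1+L_i)^2$, where $a,u\ge0$.

Let $\phi(u)=\sqrt{a+u}-\sqrt a$. Since $\phi(u)/\sqrt u$ is nondecreasing,
$$\mathbb E_{g_i}\,\phi\Big(\frac u{(1+L_i)^2}\Big)\le\mathbb E_{f_i}\Big[\frac{L_i}{1+L_i}\phi(u)\Big]\le\mathbb E_{f_i}\phi(u).$$
Doing this for all $n$ coordinates proves (14).

*Step 3.* The variable $\Pi=\sum_{|S|\le k}\Pi_S$ satisfies $\mathbb E_g\Pi\le(Cn/k)^k$. Let $\mathcal G=\{\Pi\le4\mathbb E_g\Pi\}$, so that $g(\mathcal G)\ge3/4$. By the Cauchy–Schwarz inequality,
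$$|q_j|\le\Pi^{1/2}\Big(\sum_{|S|=j}q_S^2/\Pi_S\Big)^{1/2}.$$
Summing over $j\le k$ and using (13) and (14) gives $|\mathbb E_g[q1_{\mathcal G}]|\le\kappa\,\mathbb E_f|q|$, for a suitable constant in $\kappa$.

By the Hahn–Banach theorem, there is a function $\psi$ with $|\psi|\le\kappa$ such that $\mathbb E_g[q1_{\mathcal G}]=\mathbb E_f[q\psi]$ for all such $q$. Define
$$dP=(1-\psi/\kappa)\,df+\kappa^{-1}1_{\mathcal G}\,dg.$$
This measure is nonnegative and gives every such $q$ the same integral as $f$ does. It is therefore a probability law with the same $k$-dimensional marginals as $f$. ∎

*Proof of Theorem 4.8.* Note that $r\beta^{1/(r+1)}\ge(e/2)\log\beta$ for every $r\ge1$.

For false alarms, we use the standard moment bound under limited independence [22]. The $2r$-th central moment of a block count is the same as for independent samples, and so is at most $(Crn)^r$. Each block therefore crosses the threshold with probability at most $(Cr/n)^r$. If $C_2$ is large, then $(M-1)(Cr/n)^r\le1/2$. Hence $\mathbb E_\infty\tau\ge MnT/2\ge\beta$.

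For the delay, apply Chebyshev's inequality to the total count in the first $j$ complete post-change blocks. Given the pre-change data, none of these blocks crosses the threshold with probability at most $C/(jn)$. Summing over $j\le M$ gives $D_{\mathsf L}\le2nT+O(\log\beta)$. For $r>\log\beta$, use the algorithm designed for $\lfloor\log\beta\rfloor$.

For the lower bound, let $\tau$ satisfy (2) with $D=D_{\mathsf P}(\tau)<\infty$. Now let $n$ be the least multiple of $T$ exceeding $2D$, and let $k=\min(2r,n)$. Concatenate independent blocks with the law $P$ of Lemma 4.9. The resulting process is $2r$-wise i.p.i.d.

Condition on no alarm before a given block. If that block were drawn from $g$, an alarm would occur in it with probability at least $1/2$, by Markov's inequality. The alarm and $\mathcal G$ would both occur with probability at least $1/4$. Under $P$, the conditional probability of an alarm is therefore at least $1/(4\kappa)$. It follows that
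$$\beta\le4n(Cn/k)^{k/2}.\tag{15}$$

The fully independent law is always admissible, so (15) also holds with $k=n$. This gives $n\ge c\log\beta$ for every $r$. If $n\ge2r$, then (15) gives $n\ge c\,r\beta^{1/(r+1)}$. If $n<2r\le2\log\beta$, then $r$ is of order $\log\beta$, so $r\beta^{1/(r+1)}\le C\log\beta\le C'n$. Since $n\le2D+T$, the lower bounds follow.

For the last assertion, put $x=(\log\beta)/(r+1)$. The ratio $r\beta^{1/(r+1)}/\log\beta$ is within a factor of two of $e^x/x$. In the range $r\le\log\beta$, it is bounded exactly when $x$ is bounded. ∎

## 5. Numerical Values and Conclusions

We evaluate the first-order formulas for the design in [1], where a Poisson rate doubles in every batch. These are asymptotic values for fixed $T$, not simulation results. If $\bar\theta$ is the average baseline rate, then $I=(2\log2-1)\bar\theta$ and $J=\bar\theta$.

| Model | Pollak delay | Lorden delay |
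|---|---|---|
| Independent Poisson samples [5] | $2.589\,(\log\beta)/\bar\theta$ | $2.589\,(\log\beta)/\bar\theta$ |
| Same means and covariances only | $2.221\sqrt{\beta/\bar\theta}$ | $2.614\sqrt{\beta/\bar\theta}$ |

In every wide-sense model of Section 3, the ratio of the two minimax delays tends to $2/(\pi\mathscr C)\approx1.177$.

The logarithmic delay for i.p.i.d. data thus depends on independence of order $\log\beta$. It does not follow from periodic means and covariances, or from exact marginals together with any fixed order of independence. Two questions remain open. Theorem 4.8 gives the order of the delay but not its constant. The constants of Theorem 4.2 are proved for stopping times of the data, and we do not claim them for externally randomized rules.
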